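# Almost Optimal Variable Branching for the Bounded Knapsack Problem through its Multiple-class 0-1 Form

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded integer knapsack problem can be solved by branch-and-bound as it stands, or after a transformation into 0-1 form. We compare these options instance by instance. The measure is the number of leaves needed to prove optimality when one branches on single variables and prunes by the LP bound alone. Take the duplicate-free multiple-class form of Vanderbeck (2002), with $n$ classes and $m$ binary variables, and branch in one fixed order: heaviest class first, largest multiplicity first. We prove that, if the integer formulation has any tree with $T$ leaves, this order yields at most $m\,n^{O(k)}\,T^{1+1/k}$ leaves, for every integer $k\ge1$. The same exponent of $T$ holds against every transformation that splits the variables into ordinary 0-1 knapsack items and, with a pseudo-polynomial factor, against every variable-by-variable binarization. The result includes the 0-1 knapsack problem, where we know of such a guarantee only for subset sum instances. For this branching order, the exponent of $n$ must grow linearly with $k$. By contrast, the standard 0-1 transformation can require exponentially more leaves, for any variable bound that is not of the form $2^q-1$.

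**Keywords:** Knapsack problem, branch-and-bound, binary expansion, branching rule.

## 1 Introduction

The bounded integer knapsack problem is

$$z^*=\max\Big\{\sum_{i=1}^n p_i\,y_i:\ \sum_{i=1}^n w_i\,y_i\le W,\ \ y_i\in\{0,\ldots,b_i\}\ \text{ for } i=1,\ldots,n\Big\}. \tag{1}$$

We assume that $n\ge2$, that $W\ge0$, that profits and weights are positive reals, and that the $b_i$ are positive integers. Items are numbered so that $w_1\ge\cdots\ge w_n$, with ties broken arbitrarily. The *ratio* of item $i$ is $r_i=p_i/w_i$.

A *0-1 form* of (1) ties each $y_i$ to its own binary variables $x_{i1},\ldots,x_{in_i}$. It does so through a polytope in $[0,b_i]\times[0,1]^{n_i}$ whose points with binary $x$ have exactly $0,\ldots,b_i$ as values of $y_i$. Two cases are of particular interest.

In a *pure* form, $y_i=\sum_j m_{ij}\,x_{ij}$, where the multiplicities $m_{ij}$ are positive integers whose subset sums are exactly $0,\ldots,b_i$. The outcome is an ordinary 0-1 knapsack problem. The *standard* form (Martello and Toth, 1990) is pure: it uses $1,2,4,\ldots$ and a last multiplicity that brings the total to $b_i$.

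In the *multiple-class* form of Vanderbeck (2002),

$$y_i=\sum_{j=1}^{n_i}2^{j-1}x_{ij}\le b_i,\qquad n_i=\lfloor\log_2b_i\rfloor+1 . \tag{2}$$

Each class keeps its upper bound as a constraint, and each solution of (1) is represented once. We write $m=\sum_i n_i$ for the number of binary variables in (2).

A node of a branch-and-bound tree is *closed* if its LP relaxation is infeasible or has value at most $z^*$, and *open* otherwise. A *tree* for a formulation is a branch-and-bound tree whose leaves are all closed, and its *size* is its number of leaves. In (1) the branchings are $y_i\le t$ or $y_i\ge t+1$, with $t$ integer. In a 0-1 form they are $x_{ij}=0$ or $x_{ij}=1$. The branching variable may be chosen freely at each node and need not be fractional. Cutting planes, dominance and symmetry handling are not part of the model.

The *heaviest-first tree* is the tree for (2) that treats the classes in the order $1,\ldots,n$, takes the variables of each class by decreasing multiplicity, and stops at closed nodes. We denote its size by $H$. This order ignores the profits, the capacity and the LP solutions.

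In Section 3, we show that every tree for (1), of size $T$, satisfies

$$H\ \le\ m\,n^{O(k)}\,T^{1+1/k}\qquad\text{for all integers } k\ge1,$$

and we give corresponding bounds for trees of other 0-1 forms. In Section 4, we show that this trade-off between the two exponents is tight up to a constant, and that any duplication in a pure form can have an exponential cost. Section 2 places these results among earlier work.

## 2 Motivations

Vanderbeck (2002) describes an open debate on whether (1) is better solved directly, as in Pisinger (2000), or in 0-1 form. He argues that the comparison had been distorted by the duplicate solutions of the standard form. He shows that the LP relaxation of the multiple-class model can still be solved in linear time. With the algorithm of Horowitz and Sahni (1974), he observes trees that are 10 to 58% smaller on (2) than on the standard form. His experiment uses one algorithm and random data. It does not tell whether a better branching rule could repair the standard form, nor whether (2) loses anything against the integer formulation.

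There is reason to fear such a loss. A condition $y_i\le t$ generally splits into several cases when expressed by fixing bits, so one leaf of a tree for (1) can split into exponentially many. For general mixed integer programs, Owen and Mehrotra (2002) advise against binary expansions, while Dash, Günlük and Hildebrand (2018) give instances where a binarization reduces the tree. Our general definition of a 0-1 form is theirs. For the knapsack problem and in the model above, our results support Vanderbeck's thesis: form (2) never loses much, whereas duplication can be exponentially costly under every branching rule.

To compare formulations, one has to understand the smallest tree of a given instance. Exponential lower bounds are known for particular knapsack families (Jeroslow, 1974; Chvátal, 1980), and polynomial upper bounds for random instances (Dey, Dubey and Molinaro, 2023). Guarantees relative to the smallest tree are scarce. For general binary programs, its size $T$ is hard to approximate (Gläser and Pfetsch, 2024), and strong branching can be exponentially far from it (Dey, Dubey, Molinaro and Shah, 2024). The generic search procedure known for tree-like resolution (Beame and Pitassi, 1996) gives only $n^{O(\log T)}$.

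The closest earlier result that we know is due to Kolpakov and Posypkin (2018). For the 0-1 subset sum problem, where $p=w$, they show that branching by decreasing weight is optimal in the variant of branch-and-bound that they study. In that case all items have the same ratio, so weight is the only thing that distinguishes them. With arbitrary profits, different leaves are closed by different dual multipliers, and a heavy item can be irrelevant to one leaf and decisive for another. The weight order is then no longer optimal, even up to a polynomial factor (Proposition 3). Our main result is that it remains almost optimal.

The customary order by decreasing ratio has no such property. Take 0-1 items with weight and profit equal to $2,4,\ldots,2^{n-1}$, one item of weight $2^n$ and profit $2^n-\frac12$, and $W=2^n+1$. The ratio order treats the heavy item last, and every non-empty selection of light items gives an open node. Yet $H=n+1$.

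Our bounds concern the proof of optimality. Given $z^*$, the heaviest-first tree is built with $2H-1$ evaluations of the greedy LP bound. If $z^*$ is unknown, best-bound search in the same order branches only on the internal nodes of this tree and, possibly, on nodes whose bound equals $z^*$ exactly. We do not bound the number of such ties. Nor do we treat the more general multiple-class model in which profits are not proportional to multiplicities.

## 3 Heaviest-First Branching versus the Smallest Tree

Intuitively, each open node of the heaviest-first tree leaves a trace in any other tree: some leaf determines its fixed values, except on the items whose ratios fall in a certain interval. We shall find $k+1$ such leaves whose intervals are disjoint. Every fixed value is then determined at least $k$ times, which accounts for the exponent $1+1/k$.

**Proposition 1** *There is an absolute constant $c$ such that the following hold for every instance of (1) and every integer $k\ge1$.*

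*(i) If formulation (1) has a tree of size $T$, then $H\le m\,n^{ck}\,T^{1+1/k}$. Conversely, (1) has a tree of size $H$.*

*(ii) If a pure form with $N$ binary variables has a tree of size $T$, then $H\le N^{ck}\,T^{1+1/k}$.*

*(iii) If any 0-1 form has a tree of size $T$, then $H\le B^{ck}\,T^{1+1/k}$, where $B=\sum_i b_i$. Moreover, $H\le4\,m\,n\,T^2$.*

Choosing $k$ close to $1+\sqrt{\log T/\log n}$ in (i) gives

$$H\le m\,T\,\exp\big(O(\log n+\sqrt{\log n\,\log T})\big).$$

For the 0-1 knapsack problem, the weight order is therefore within a factor $2^{O(\sqrt{n\log n})}$ of the smallest tree on every instance.

The rest of this section proves Proposition 1. All constants implied by $O(\cdot)$ are absolute.

### 3.1 Open prefixes and edges

An integer vector $a=(a_1,\ldots,a_j)$ with $0\le a_i\le b_i$ is an *open prefix* if the LP relaxation of (1), with $y_i=a_i$ for $i\le j$, is feasible and has value greater than $z^*$. Let $A_j$ be the number of open prefixes of length $j$. Thus $A_0\le1$ and $A_n=0$.

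**Lemma 1** *We have $H\le1+3\,m\,\max_jA_j$, and formulation (1) has a tree of size $H$.*

**Proof:** Consider the open nodes at which classes $1,\ldots,j$ and exactly $\ell<n_{j+1}$ variables of class $j+1$ are fixed. Each extends an open prefix $a$ of length $j$.

For a given $a$, the real values of $y_{j+1}$ that allow an LP value above $z^*$ form an interval $J$. The open nodes extending $a$ confine $y_{j+1}$ to pairwise disjoint intervals that have integer endpoints and meet $J$. All but at most two of these intervals lie inside $J$, and each of those contains a value that extends $a$ to an open prefix. Hence there are at most $A_{j+1}+2A_j$ such nodes.

There are $m$ pairs $(j,\ell)$, and $H$ exceeds the number of open nodes by one. This proves the bound. Finally, fixing the leading free bit of $y_i$ is a branching of the form $y_i\le t$ or $y_i\ge t+1$, so the same tree is a tree for (1). ∎

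Now fix a tree of size $T$, for (1) or for any 0-1 form. From here on, nodes and leaves are those of this tree. For an integer point $y$ and a real $R$, put

$$e(y)=\sum_i w_i\,y_i-W,\qquad h_R(y)=\sum_i p_i\,y_i-z^*-R\,e(y).$$

We call $y$ *feasible* if $e(y)\le0$, and *overweight* otherwise.

For a node $v$, let $S_i(v)\subseteq\{0,\ldots,b_i\}$ be the set of values of $y_i$ compatible with the branching decisions. In a 0-1 form, these are the values that have a compatible binary representation. Let $S(v)=\prod_iS_i(v)$; the capacity constraint is ignored in this definition. A branching changes only one factor, whose index we call the *branching index*. The set of a parent is the union of the sets of its children.

We speak of the *interval case* when the tree is for (1). Each $S_i(v)$ is then an integer interval, and the two intervals created by a branching are disjoint. Otherwise we speak of the *general case*.

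Every leaf $L$ has a *multiplier* $\lambda\ge0$ such that

$$h_\lambda(y)\le0\qquad\text{for all }y\in S(L). \tag{3}$$

Indeed, since $L$ is closed, no point of the convex hull of $S(L)$ has weight at most $W$ and profit above $z^*$. If $S(L)$ has a feasible point, (3) follows by LP duality. If not, any large $\lambda$ will do.

Since $h_R-h_\lambda=(\lambda-R)\,e$, a point of $S(L)$ with $h_R>0$ forces $\lambda>R$ if it is overweight, and $\lambda<R$ if it is feasible. Therefore:

$$\text{no leaf contains both a feasible and an overweight point with }h_R>0. \tag{4}$$

An *$R$-edge* at $v$ is a pair $y^-\le y^+$ of points of $S(v)$ that differ in one coordinate, with $y^-$ feasible, $y^+$ overweight, and $h_R>0$ at both. Its *weight* is $e(y^+)-e(y^-)$. If this weight is at most $\tau$, then

$$-\tau<e(y^-)\le0<e(y^+)\le\tau. \tag{5}$$

Fix $j$ with $1\le j<n$, and let $a$ be an open prefix of length $j$. The greedy LP solution extending $a$ (Dantzig, 1957) has value above $z^*$, so it is not integer. Hence it fills the capacity and has exactly one fractional coordinate $f>j$. The function $h_{r_f}$ is positive there and does not depend on $y_f$. Rounding $y_f$ down and up thus gives an $r_f$-edge at the root, of weight $w_f\le w_j$. We call it the *initial edge* of $a$.

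**Lemma 2** $A_j\le n\,T^2$.

**Proof:** Let $L^-$ and $L^+$ be leaves that contain the ends $y^-$ and $y^+$ of the initial edge of $a$, and let $i\le j$.

If $r_i\ge r_f$, raising $y_i^-$ by any positive integer gives an overweight point with $h_{r_f}>0$. By (4), $a_i=\max S_i(L^-)$. If $r_i<r_f$, lowering $y_i^+$ gives a feasible point with $h_{r_f}>0$, so $a_i=\min S_i(L^+)$. Hence $(f,L^-,L^+)$ determines $a$. ∎

### 3.2 Witnesses

Lemma 2 uses only the fact that the leaves cover all points. To lower its exponent we also use the internal nodes.

A *move* is a pair $(i,d)$ with $i\le j$, where $d=1$ in the interval case and $d\in\{1,\ldots,b_i\}$ in the general case. There are at most $\nu$ moves, where $\nu=n$ in the interval case and $\nu=B$ in the general case. The move $(i,d)$ has weight $d\,w_i$ and ratio $r_i$. Performed *upward*, it adds $d$ to $y_i$ and changes $h_R$ by $d\,w_i\,(r_i-R)$. Performed *downward*, it has the opposite effect. A *family* is a set of moves with one common direction.

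Let $y\in S(u)$. A *run* of a family $F$ from $y$ at $u$ is a list of moves of $F$ that, performed together, take $y$ to a point of $S(u)$. In the interval case, a move may be repeated. In the general case, the moves must concern distinct items. In both cases, a sub-list of a run is a run, and a run at $u$ is also a run at every ancestor of $u$. A run of one move is an *available* move.

An *entry* is a triple $(F,y,u)$, with $y\in S(u)$, such that $F$ has no run of 16 moves from $y$ at $u$. It *covers* the moves of $F$.

A *witness* for $a$ consists of a leaf $L$, a point $\hat y\in S(L)$, a list of $O(k)$ entries, and a set $U\subseteq\{1,\ldots,j\}$ called its *window*. It must satisfy the following conditions.

- **(W1)** Every move on an item outside $U$ is covered.
- **(W2)** For each entry $(F,y,u)$, either $u$ is the root or $L$ lies in the subtree of the parent of $u$.
- **(W3)** On the first $j$ coordinates, $\hat y$ and the points of the entries are each obtained from $a$ by $O(k)$ moves. Altogether, these moves concern $O(k)$ items.
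- **(W4)** The family of each entry consists of the moves $(i,d)$ for which $(d\,w_i,\,d\,p_i)$ lies in an intersection of at most three open or closed half-planes.

We construct witnesses for $a$ by a procedure that descends the tree in rounds and accumulates entries. At the start of each round, the following holds:

> **(I)** There is an $R$-edge $(y^-,y^+)$ of weight at most $\tau$ at the current node $v$, and every move of weight less than $\tau$ is covered.

To *follow* a point of $S(v)$ is to choose a path from $v$ to a leaf along which every node contains that point. We use the convention $\min\emptyset=\infty$.

**Step 0 (start).** Let $v$ be the root, take the initial edge of $a$, and set $R=r_f$ and $\tau=w_f$. No move is lighter than $\tau$, so (I) holds with no entries.

**Step 1 (a spare point).** Among the moves of weight at least $\tau$, let $P$ consist of those with ratio at least $R$, directed upward. Let $Q$ consist of the others, directed downward. None of these moves decreases $h_R$.

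Follow $y^-$. For a node $u$ of the path, let $\alpha(u)$ and $\beta(u)$ be the least weights of a move of $P$ and of $Q$, respectively, that is available from $y^-$ at $u$. Both are non-decreasing along the path.

By (5), any move of $P$ makes $y^-$ overweight. So (4) gives $\alpha=\infty$ at the leaf. If $\beta=\infty$ there too, enter $P$ and $Q$ at the leaf, with the point $y^-$. All moves are then covered: output this leaf, with $\hat y=y^-$ and the empty window, and stop.

Otherwise, let $u$ be the first node of the path with $\beta(u)<\alpha(u)$. Restrict $P$ and $Q$ to weights below $\beta(u)$. None of these moves is available from $y^-$ at $u$, so we enter both restricted families there.

If $u\ne v$, replace $v$ by the parent of $u$. At this parent $\alpha(v)\le\beta(v)\le\beta(u)$, and we redefine $y^+$ by performing on $y^-$ a lightest move of $P$ available at $v$.

In either case, set $\tau=\beta(u)$. Condition (I) holds again. Let $y^\circ$ be obtained from $y^-$ by a move of $Q$ of weight exactly $\tau$ that is available at $u$. Then $y^\circ\in S(v)$, the points $y^\circ\le y^+$ differ in at most two coordinates, and

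$$h_R(y^\circ)>0,\qquad -2\tau<e(y^\circ)\le-\tau. \tag{6}$$

**Step 2 (a witness).** Follow $y^+$ to a leaf $L$. Its multiplier satisfies $\lambda>R$. Put $s=\tau\,(\lambda-R)>0$. By (5) and (6),

$$h_\lambda(y^+)>-s,\qquad h_\lambda(y^\circ)>s. \tag{7}$$

Split the moves of weight at least $\tau$ afresh. Let $Q$ consist of those that raise $h_\lambda$ by more than $s/4$ when performed downward, directed downward. Let $P$ consist of the others, directed upward. Each move of $P$ lowers $h_\lambda$ by at most $s/4$.

For a node $u$ of the path, let $\alpha(u)$ be the least possible weight of the heaviest move in a run of four moves of $P$ from $y^+$ at $u$. Define $\beta(u)$ in the same way for runs of nine moves of $Q$. Again, both are non-decreasing along the path.

By (3) and (7), $\beta(L)=\infty$. If $\alpha(L)=\infty$ too, enter $P$ and $Q$ at $L$, with the point $y^+$. Output $L$, with $\hat y=y^+$ and the empty window, and stop.

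Otherwise, let $u$ be the first node of the path with $\alpha(u)<8\,\beta(u)$, and put

$$\omega=\alpha(u),\qquad \sigma=\max\{\tau,\ \omega/8\},\qquad R'=\lambda+\frac{s}{2\omega}.$$

Thus $\sigma\le\omega\le8\sigma$ and $R'>R$. Restrict $P$ and $Q$ to weights below $\sigma$, and enter them at $u$ with the point $y^+$. These are valid entries: either they are empty, or $\sigma=\omega/8$ is less than both $\alpha(u)$ and $\beta(u)$. Every move lighter than $\sigma$ is now covered.

Now consider two families of moves of weight at least $\sigma$.

- The downward moves of ratio at most $R$. Each raises $h_\lambda$ by at least $\tau\,(\lambda-R)=s$.
- The upward moves of ratio at least $R'$. Each raises $h_\lambda$ by at least $\frac{\omega}{8}\cdot\frac{s}{2\omega}=\frac{s}{16}$.

By (3) and (7), neither family has a run of 16 moves from $y^+$ at $L$, so they give two entries. Output the witness formed by $L$, the point $\hat y=y^+$, all entries made so far, these two entries, and the window

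$$U=\{i\le j:\ R<r_i<R'\}.$$

The last two entries are not kept for later rounds.

**Step 3 (an edge for $R'$).** We find a feasible point and an overweight point that lie in one node, differ by one move of weight at most $\omega$, and both satisfy $h_\lambda>s/2$. There are two cases, according to the node $u$ of Step 2.

*Case $u=v$.* Take a run of four moves of $P$ from $y^+$ at $v$, with weights at most $\omega$. Two of them form a run from $y^\circ$. In the general case, choose two that avoid the coordinates where $y^\circ$ and $y^+$ differ. In the interval case any two will do, because $y^\circ\le y^+$ and $S(v)$ is a box.

By (6), these two moves lead from the feasible point $y^\circ$ to an overweight point. By (7), $h_\lambda$ stays above $s/2$ along the way. So one of the two moves gives the required pair.

*Case $u\ne v$.* Replace $v$ by the parent of $u$, so that $8\,\beta(v)\le\alpha(v)\le\omega$. Take a run of nine moves of $Q$ from $y^+$ at $v$, with weights at most $\omega/8$. By the definition of $\alpha(u)$, some move $\mu\in P$ of weight exactly $\omega$ is also available from $y^+$ at $v$.

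Eight of the nine moves can be combined with $\mu$ inside $S(v)$. In the general case, choose eight that avoid the item of $\mu$. In the interval case any eight will do. Performing these eight moves on $y^+$ gives a point $y'\in S(v)$ with

$$e(y^+)-\omega\ \le\ e(y')\ \le\ \tau-8\tau\ <\ 0,\qquad h_\lambda(y')>-s+8\cdot\frac s4=s.$$

Performing $\mu$ on $y'$ gives an overweight point with $h_\lambda>3s/4$. This is the required pair.

In both cases, call the new pair $(y^-,y^+)$. Both points have $e\le\omega$, so both satisfy

$$h_{R'}=h_\lambda-\frac{s}{2\omega}\,e>0.$$

The pair is therefore an $R'$-edge at $v$, of weight at most $\omega$.

**Step 4 (restoring (I)).** It remains to cover the moves with weight in $[\sigma,\omega)$. Let $Q$ consist of those with ratio below $R'$, directed downward. Let $P$ consist of the others, directed upward. None of these moves decreases $h_{R'}$.

Follow $y^+$. Since $8\sigma\ge\omega$, a run of eight moves of $Q$ makes $y^+$ feasible. By (4), there is no such run at the leaf. Let $u$ be the first node of the path with no such run, and enter $(Q,y^+,u)$.

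If $u\neq v$, replace $v$ by the parent of $u$, where such a run exists. Two consecutive points along that run form an $R'$-edge of weight less than $\omega$. Take it as the new $(y^-,y^+)$.

Then do the same with $P$ and the current $y^-$, using the fact that eight moves of $P$ make $y^-$ overweight. Finally, set $R=R'$ and $\tau=\omega$. Condition (I) holds, and the next round begins at Step 1.

Run the procedure for $k+1$ rounds, unless it stops earlier. We verified (W1) at each output. The current node never moves up the tree, and after the step that makes an entry at $u$ it lies in the subtree of the parent of $u$, if $u$ has one. This gives (W2). Each round makes a bounded number of entries and moves, which gives (W3). Every family is defined by at most two conditions on the weight and one linear condition on weight and profit, which gives (W4).

The windows of successive rounds correspond to disjoint intervals of ratios. If the procedure stops early, its last witness has an empty window and can be used $k+1$ times. We have thus established the following.

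**Lemma 3** *Every open prefix of length $j$ has $k+1$ witnesses with pairwise disjoint windows. Each window is either empty or the set of items $i\le j$ whose ratio lies in some interval.*

### 3.3 Counting

**Lemma 4** *Fix $U$. The open prefixes of length $j$ that have a witness with window $U$ have at most $(k\nu)^{O(k)}\,T$ distinct restrictions to $\{1,\ldots,j\}\setminus U$.*

**Proof:** Take such a prefix $a$ and its witness. Let $E$ be the set of items $i\le j$ for which at least one of the following holds:

- $\hat y$, or the point of some entry, differs from $a$ in coordinate $i$;
- for some entry $(F,y,u)$, a move of $F$ on item $i$ is available from $y$ at $u$;
- for some entry $(F,y,u)$, $i$ is the branching index at the parent of $u$.

Available moves on distinct items form a run, since $S(u)$ is a product. Each entry therefore contributes at most 15 items of the second kind. With (W3), this gives $|E|=O(k)$.

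The *code* of $a$ consists of the leaf $L$, the list of families of the entries, the set $E$, and the values $a_i$ for $i\in E\setminus U$.

*The code determines $a$ outside $U$.* Suppose that $a$ and $a'$ have the same code and that $a_i<a_i'$ for some $i\notin U$. Then $i\notin E$, so both values lie in $S_i(L)$. Put $d=1$ in the interval case and $d=a_i'-a_i$ in the general case. Both $a_i+d$ and $a_i'-d$ lie in $S_i(L)$.

By (W1), the move $(i,d)$ belongs to some family $F$ of the list. Suppose that $F$ is directed upward, and let $(F,y,u)$ be the corresponding entry for $a$. Since $i\notin E$, we have $y_i=a_i$ and, by (W2), $S_i(L)\subseteq S_i(u)$. The move is therefore available from $y$ at $u$, which contradicts $i\notin E$. If $F$ is directed downward, the entry for $a'$ gives the same contradiction.

*There are few codes.* There are $T$ choices for $L$ and $n^{O(k)}$ for $E$. Half-planes cut out $O(\nu^2)$ subsets of $\nu$ points of the plane, so (W4) leaves $\nu^{O(k)}$ lists of families. In the general case, each recorded value $a_i$ has at most $\nu+1$ possibilities, and the count is complete.

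In the interval case, we claim that every $a_i$ with $i\notin U$ is within $O(k)$ of an endpoint of $S_i(L)$. Let $(F,y,u)$ be an entry that covers $(i,1)$. One of the integers $y_i\pm16$ lies outside $S_i(u)$. If $S_i(L)\subseteq S_i(u)$, it lies outside $S_i(L)$ too. If not, (W2) shows that $L$ is in the subtree of the sibling of $u$ and that $i$ is the branching index at their parent. In that case $y_i\notin S_i(L)$.

By (W3), some integer within $O(k)$ of $a_i$ thus lies outside the interval $S_i(L)$, while another such integer, $\hat y_i$, lies inside it. This proves the claim. Given $L$, each recorded value has $O(k)$ possibilities, and the lemma follows. ∎

We shall use Shearer's projection inequality (Chung, Graham, Frankl and Shearer, 1986). Let $X$ be a finite set of vectors, and let $I_1,\ldots,I_q$ be sets of coordinates such that each coordinate belongs to at least $k$ of them. Then $|X|^k\le\prod_t|X_{I_t}|$, where $X_I$ is the set of restrictions of the vectors of $X$ to $I$.

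**Proof of Proposition 1:** We first show that

$$A_j\le\nu^{O(k)}\,T^{1+1/k}. \tag{8}$$

Let $k\le n$. Group the open prefixes by their sequence of $k+1$ windows from Lemma 3. A window is an interval in the order of ratios, so there are at most $n^{2(k+1)}$ groups. For a group $X$, the complements of its windows cover every coordinate at least $k$ times. Lemma 4, with $k\le\nu$, and Shearer's inequality give

$$|X|^k\le\big(\nu^{O(k)}\,T\big)^{k+1}.$$

Taking $k$-th roots and summing over the groups yields (8).

If $k>n$, apply Lemma 3 with $n$ in place of $k$. One of the $n+1$ disjoint windows is empty, so Lemma 4 gives $A_j\le\nu^{O(n)}\,T$. Thus (8) holds in this case too.

Parts (i) and (iii) now follow from (8), Lemma 1 and Lemma 2, since $m\le B$.

For (ii), regard the pure form as an instance of (1) with $N$ items and unit bounds. By (i), applied with $3k$ in place of $k$, its own heaviest-first tree has size

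$$T'\le N^{O(k)}\,T^{1+1/(3k)}.$$

That tree fixes the variables of each class by non-increasing multiplicity. Number the multiplicities of class $i$ so that $m_{i1}\le m_{i2}\le\cdots$. Then $m_{i\ell}\le1+\sum_{t<\ell}m_{it}$ for every $\ell$. Otherwise the right-hand side would be an integer in $[0,b_i]$ that is not a subset sum.

When the tree branches on $x_{i\ell}$, the range of $y_i$ is an interval $[y_{\min},y_{\max}]$ of length $\sum_{t\le\ell}m_{it}$. The two children have the ranges

$$[y_{\min},\ y_{\max}-m_{i\ell}]\quad\text{and}\quad[y_{\min}+m_{i\ell},\ y_{\max}].$$

The preceding inequality says that $y_{\min}+m_{i\ell}\le y_{\max}-m_{i\ell}+1$. Replace this branching by $y_i\le y_{\max}-m_{i\ell}$ or $y_i\ge y_{\max}-m_{i\ell}+1$. These replacements can only shrink the ranges at each node, so all leaves remain closed.

We obtain a tree for (1) of size $T'$. Apply (i) once more with $3k$. Since $n\le m\le N$ and $(1+\frac1{3k})^2\le1+\frac1k$, part (ii) follows. ∎

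## 4 Separating Instances

By Proposition 1, no pure form can do much better than the multiple-class form. The converse fails as soon as one value is represented twice.

**Proposition 2** *Consider a list of positive integer multiplicities whose subset sums are exactly $0,\ldots,b$, and in which some value has $\rho\ge2$ representations. For every $n\ge2$, there is an instance with $b_1=1$ and $b_2=\cdots=b_n=b$ such that $H\le3m+1$, while every tree for the pure form that uses this list in classes $2,\ldots,n$ has size at least $\rho^{\,n-1}$.*

**Proof:** Let $\theta$ be a value with $\rho$ representations. Put

$$p_i=w_i=2\,(b+1)^{n-i},\qquad W=1+w_1+\theta\sum_{i=2}^nw_i.$$

All weights are even, so $z^*=W-1$, attained at $(1,\theta,\ldots,\theta)$.

Distinct prefixes of length $j\ge1$ have weights that are distinct multiples of $w_j$, and the remaining items weigh $w_j-2$ in total. Hence at most one prefix of each length is open, and Lemma 1 gives $H\le3m+1$.

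In the pure form, the point $(1,\theta,\ldots,\theta)$ has $\rho^{\,n-1}$ binary representations. Suppose that two of them satisfy the branching constraints of the same leaf. Then so does their componentwise maximum, whose weight is at least $W+1$. The segment from either representation to this maximum contains a point whose weight and profit equal $W>z^*$. The leaf is therefore open, a contradiction. ∎

Every list for $b$ has a duplicate unless $b+1$ is a power of two, since $q$ multiplicities have $2^q$ subsets. Already for $b=2$, the standard form can need $2^{n-1}$ leaves where the multiple-class form needs at most $6n$.

Next we show that the exponent $1+1/k$ of Proposition 1 cannot be replaced by $1$ at the price of a polynomial factor. On the following instances, it pays to branch on light items first.

**Proposition 3** *For all integers $t\ge1$ and $g\ge2$, there is a 0-1 knapsack instance with $n=t(t+1)\,g+2$ items that has a tree of size at most $2^{t^2+t+2}\,g^{t^2}$, while $H\ge g^{t^2+t}$.*

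**Proof:** *The instance.* Start with a base item of weight $1$ and ratio $t+\frac32$, whose variable we call $y_0$. Add $t(t+1)$ groups, each of $g$ identical items, arranged in $t$ successive sweeps. Sweep $\ell$ has $2\ell$ groups, whose ratios are the integers $t+2-\ell,\ldots,t+1+\ell$ in increasing order. The *quota* $\kappa$ of a group is $g-1$ if the group is the last of its sweep, and $1$ otherwise.

For a group $G$, let $w_G$, $r_G$ and $\kappa_G$ be its item weight, ratio and quota, and let $y(G)$ be the number of its selected items. Put

$$W=\tfrac12+\sum_G\kappa_G\,w_G,\qquad Z=\tfrac12\big(t+\tfrac32\big)-\tfrac14+\sum_G\kappa_G\,r_G\,w_G .$$

With $Z$ in place of $z^*$, we have

$$h_\lambda(y)=\tfrac14+\big(y_0-\tfrac12\big)\big(t+\tfrac32-\lambda\big)+\sum_G\big(y(G)-\kappa_G\big)\,w_G\,(r_G-\lambda). \tag{9}$$

Choose the weights in turn. Take $w_G>1$ larger than the sum of the terms of (9) that precede the term of $G$, for all $y$ and all $\lambda\in\{1,\ldots,2t+2\}$.

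*The tree.* We branch on $y_0$ and then on the groups in order. Each current leaf carries a label $\lambda$ such that the sum of the terms of (9) treated so far is at most zero throughout the leaf. Initially, the leaf $y_0=0$ has label $t+1$ and the leaf $y_0=1$ has label $t+2$.

For the next group $G$, of ratio $r$ and quota $\kappa$, a leaf with label $\lambda$ is treated as follows.

- If $\lambda=r$, the new term vanishes and we do not branch.
- If $\lambda<r$, we branch on items of $G$ until it is decided whether $y(G)\le\kappa$. The $\binom g\kappa$ leaves where this holds keep their label. The other $\binom g{\kappa+1}$ leaves receive the label $r+1$.
- If $\lambda>r$, we branch until it is decided whether $y(G)\ge\kappa$. The $\binom g\kappa$ leaves where this holds keep their label. The other $\binom g{\kappa-1}$ leaves receive the label $r-1$.

The new term is at most zero where the label is kept, and at most $-w_G$ where it changes. So the required property is preserved. By induction, all labels at the start of sweep $\ell$ are among the ratios of that sweep, and all labels ever used lie in $\{1,\ldots,2t+2\}$.

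*Its size.* Just before the group of ratio $r$ in a sweep, charge $g$ to each leaf with label below $r$, and $1$ to every other leaf. At the end of the sweep, charge $g$ to every leaf.

For a group with $\kappa=1$, the charge of a leaf passes to its descendants as follows:

- if $\lambda<r$, it goes from $g$ to $g^2+\binom g2$;
- if $\lambda=r$, it goes from $1$ to $g$;
- if $\lambda>r$, it goes from $1$ to $2g$.

Before the last group of the sweep, no label exceeds $r$. The charge then goes from $g$ to $g\,(g+1)$ if $\lambda<r$, and from $1$ to $g$ if $\lambda=r$. Each group thus multiplies the total charge by at most $2g$.

The total charge equals the number of leaves at the start of a sweep, and $g$ times the number of leaves at its end. Hence sweep $\ell$ multiplies the number of leaves by at most $(2g)^{2\ell}/g$. The final tree has at most

$$2\,(2g)^{t(t+1)}\,g^{-t}=2^{t^2+t+1}\,g^{t^2}$$

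leaves. By (9), none of them allows an LP value above $Z$.

Finally, add one item of weight $W$ and profit $Z$. Then $z^*=Z$, and branching on this item first adds just one leaf.

*The heaviest-first tree.* The base item comes last in the weight order. There are $g^{t(t+1)}$ ways to leave out the added item and meet every quota exactly. Each is an open prefix, because $y_0=\frac12$ completes it to an LP solution of value $Z+\frac14$. Hence $H\ge g^{t^2+t}$. ∎

Fix $t$ and let $g$ grow. If $T$ denotes the size of the smallest tree, then $H/T$ is at least a constant times $n^t$. So no polynomial in $n$ bounds this quotient on all instances. Moreover, for $k=2t$, a bound $H\le C\,n^{\gamma}\,T^{1+1/k}$ with $C$ and $\gamma$ depending only on $k$ requires

$$t^2+t\ \le\ \gamma+t^2\Big(1+\frac1{2t}\Big),$$

that is, $\gamma\ge k/4$. The exponent $ck$ in Proposition 1(i) is therefore best possible up to the value of $c$, already for the 0-1 knapsack problem.
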